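# Provable Offline Preference-Based Reinforcement Learning without Trajectory Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline preference-based reinforcement learning (PbRL) with rewards defined on whole trajectories. General guarantees for this problem scale with per-trajectory concentrability, which is typically exponential in the horizon. For data from a Markov policy, we determine exactly which reward families can be learned from polynomially many samples under weaker coverage. We introduce a combinatorial *splicing modulus* and show that one version of it characterizes learnability under per-step coverage. A second version characterizes learnability under joint coverage of two time steps. For Markov targets, covering any larger fixed number of steps makes no further family learnable. Pessimistic maximum likelihood succeeds whenever any algorithm does.

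We then evaluate these conditions. Among smooth increasing aggregates of step rewards, per-step coverage permits only sums of local terms and logarithms of such sums. Two-time coverage also permits low-degree interactions, attention-weighted averages and reversible linear recurrences. We further obtain minimax rates $N^{-1/k}$, an exponential separation between preferences and numerical outcomes, and the exact order of coverage that additive rewards need when the data mix several policies.

## 1 Introduction

In offline PbRL, an agent must choose a policy from a fixed collection of comparisons between trajectories. An evaluator sees the whole trajectory, so the judgment need not be a sum of step rewards. It may depend on the weakest step, on a few salient steps, or on whether the ending agrees with the beginning.

Zhan et al. (2023) allow arbitrary trajectory rewards. In the worst case their guarantee scales with the per-trajectory concentrability coefficient. They show that per-step concentrability cannot replace it without further assumptions, and mention reward structure as one possibility. Later work treats data from a Markov policy, where additive rewards need only per-step coverage (Jia et al., 2025) and the all-success reward needs exponentially many samples (Ren and Xie, 2026). This leaves the general question open: *which rewards can be learned without covering whole trajectories?*

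We answer this question for every reward family. Our contributions are as follows.

- **A characterization.** We give necessary and sufficient conditions for polynomial sample complexity under per-step coverage, and under joint coverage of any fixed number $j\ge2$ of steps (Theorem 3). The conditions involve no MDP or distribution, and the second does not depend on $j$. The main tool is a change of trajectory measure for arbitrary rewards.
- **The limits of per-step coverage.** For discrete rewards with interaction range $k\ge2$, the minimax error has order $CN^{-1/k}$ in the coverage $C$ and sample size $N$ (Theorem 4). A learnable smooth increasing aggregate must be a sum of local terms or the logarithm of one (Theorem 5). As a result, preferences can be exponentially harder than numerical outcomes even when rewards lie in $[0,1]$.
- **New tractable families.** Two-time coverage suffices for low-degree interactions, attention-weighted averages and reversible linear recurrences (Theorem 6). Finite-state rewards fall into exactly three classes (Corollary 2).
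- **Mixed data.** For additive rewards and data from $K$ Markov policies, coverage of $K$ steps is sufficient and coverage of $K-1$ steps is not (Theorem 7).

## 2 Related Work

**Preference-based reinforcement learning.** Zhu et al. (2023) analyze pessimism with linear rewards. Zhan et al. (2023) introduce FREEHAND for general reward classes. We use their algorithm unchanged, and the likelihood and pessimism steps in Appendix B follow their analysis. Their impossibility result for per-step coverage uses a mixture of two deterministic policies, which corresponds to $K=2$ in Theorem 7.

**Outcome supervision.** The closest works are Jia et al. (2025) and Ren and Xie (2026). The first proves a change of trajectory measure for additive rewards, using the conditional independence of past and future given a state. Our resampling argument starts from the same fact. The second proves an $\Omega(2^H)$ lower bound for the all-success reward. It also gives sufficient conditions for nonlinear aggregates that admit dynamic programming, in terms of two inverse coefficients that depend on the data distribution. Our conditions are necessary as well as sufficient. They require neither a Bellman equation nor identifiable step rewards.

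**Other related ideas.** Coverage of several time steps appears in the analysis of latent MDPs by Kwon et al. (2024). Our treatment of recurrences is a quantitative relative of low-support concentration for invertible branching programs (Agrawal et al., 2013). The four-point condition in Section 5 resembles the cancellation conditions of additive utility theory (Debreu, 1960). The two forms in Theorem 5 parallel the translation-invariant means of Nagumo (1930).

## 3 Preliminaries

**Markov decision processes.** Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$ and horizon $H\ge2$. Step $h$ emits a letter $z_h=\psi_h(s_h,a_h)$ from an alphabet $\mathcal Z$. The letter records what the evaluator sees. Thus a trajectory $\tau$ emits a word in $\mathcal Z^H$, and we apply functions of words directly to trajectories.

A *reward family* is any set $\mathcal F\subseteq[0,1]^{\mathcal Z^H}$. The value of a policy is
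$$J(\pi;r)=\mathbb E_\pi\Big[r(\tau)+\sum_{h}g_h(s_h,a_h)\Big],$$
where $g_h\in[-1,1]$ is a known step bonus, such as a length penalty.

All upper bounds include the case $g=0$. Allowing a bonus excludes degenerate cases such as $\mathcal F=\{r,r/2\}$, which needs no data when $g=0$, whatever $r$ is. Remark 1 and Theorem 5 remove the bonus from the lower bounds for broad families.

**Offline preference data.** A Markov behavior policy $\pi_b$ has trajectory law $\mu$. We observe $N$ independent triples $(\tau^0,\tau^1,o)$, where $\tau^0,\tau^1\sim\mu$ are independent and
$$\mathbb P(o=1\mid\tau^0,\tau^1)=\Phi\big(r^\star(\tau^1)-r^\star(\tau^0)\big).$$
The fixed link satisfies $1/\kappa\le\Phi'\le1$ on $[-1,1]$. For the Bradley–Terry link we may take $\kappa=6$.

An *instance* of $\mathcal F$ consists of an MDP, maps $\psi_h$, a bonus, a behavior policy, and a finite class $\mathcal G\subseteq\mathcal F$ containing $r^\star$. The learner knows all of these except $r^\star$, and may output any history-dependent policy $\hat\pi$. Its *error* against a target $\pi$ is $J(\pi;r^\star)-J(\hat\pi;r^\star)$.

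**Coverage.** For $I\subseteq[H]$ write $\tau_I=(s_h,a_h)_{h\in I}$.

**Definition 1 ($j$-time concentrability).**
$$C_j(\pi)=\max_{|I|\le j}\ \max_y\ \frac{\mathbb P_\pi(\tau_I=y)}{\mu(\tau_I=y)}.$$

Here $C_1$ is the per-step coefficient and $C_H$ is the per-trajectory coefficient. With one state, uniform behavior and a deterministic target, $C_j=|\mathcal A|^j$.

**Definition 2 (Learnability).** A sequence $(\mathcal F_H)_{H\ge2}$ is *learnable under $C_j$* if there are an algorithm and a constant $\nu$ with the following property. For every $H$, instance, Markov target $\pi$ and $\epsilon\in(0,1/2]$, the error is at most $\epsilon$ with probability at least $4/5$ whenever
$$N\ge\big(H|\mathcal A|\,C_j(\pi)\log(4|\mathcal G|)/\epsilon\big)^\nu.$$

**Splicing.** A *scheme* consists of a word $x\in\mathcal Z^H$, called the *spine*, and a word $b_{i,t}\in\mathcal Z^{t-i}$, called a *detour*, for each $0\le i<t\le H$. We let $b_{t,t}$ be empty.

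A *route* divides $[H]$ into consecutive *pieces*. A piece is either a single spine step $h$, filled by $x_h$, or an interval $\{i+1,\dots,t\}$, filled by $b_{i,t}$. Each route therefore spells a word. We use two sets of routes:

- $\Gamma_{1,k}$ contains the routes $[i,t]$ that spell $b_{0,i}\,x_{i+1}\cdots x_t\,b_{t,H}$, for $0\le t-i\le k$.
- $\Gamma_{2,k}$ contains all routes with at most $k$ pieces.

**Definition 3 (Splicing modulus).** For $\ell\in\{1,2\}$, $k\ge1$ and $\gamma\ge0$, let
$$\omega_{\ell,k}(\gamma)=\sup\big\{|f(x)-c|:\ |f-c|\le\gamma\text{ on every route in }\Gamma_{\ell,k}\big\}.$$
The supremum ranges over $f\in\mathcal F-\mathcal F$, $c\in[-1,1]$ and all schemes.

A sequence $(\mathcal F_H)$ is *local* (for $\ell=1$) or *sparse* (for $\ell=2$) if there are constants $k,\nu$ such that
$$\omega_{\ell,k}\big((\epsilon/H)^\nu\big)\le\epsilon\qquad\text{for all }H\ge2,\ \epsilon\in(0,1/2].$$

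The modulus asks whether two rewards that agree on simple splices of a word must agree on the word itself. The offset $c$ appears because preferences cannot detect a constant shift. Every local sequence is sparse, since $\Gamma_{1,k}\subseteq\Gamma_{2,k+2}$.

## 4 Trajectory-Based Comparison with Markov Data

### 4.1 Algorithm

We analyze FREEHAND (Zhan et al., 2023) with reference distribution $\mu$. Fix $\delta\in(0,1)$, and put $\zeta=\log(2|\mathcal G|/\delta)$ and $\xi=3\kappa^2\zeta/N$.

1. **Confidence set.** With $L(r)$ the log-likelihood of the preferences, form
$$\mathcal R=\{r\in\mathcal G:L(r)\ge\max_{r'\in\mathcal G}L(r')-\zeta\}.$$
2. **Robust planning.** Return
$$\hat\pi\in\arg\max_\pi\min_{r\in\mathcal R}\{J(\pi;r)-\mathbb E_\mu r\}.$$

The algorithm is not told the target, its coverage, or the modulus.

### 4.2 Analysis

For a Markov target $\pi$, set $C=C_\ell(\pi)$. For a history-dependent target, set $C=|\mathcal A|C_1(\pi)$ if $\ell=1$, and $C=C_k(\pi)$ if $\ell=2$.

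**Lemma 1 (Change of trajectory measure).** Suppose $C<\infty$. For all $f\in\mathcal F-\mathcal F$, $c\in[-1,1]$ and $\gamma\ge0$,
$$\mathbb P_\pi\big(|f-c|>\omega_{\ell,k}(\gamma)\big)\le6H^2C\,\mu\big(|f-c|>\gamma\big)^{1/k}.$$

The proof takes a target trajectory as the spine and draws detours from the behavior process between its states. The spine may be exponentially unlikely under $\mu$. A simple route, however, keeps only a few of its steps, so the data cover the route.

**Theorem 1.** With probability at least $1-\delta$, simultaneously for all targets $\pi$, all $\ell,k$ and all $\gamma>0$,
$$J(\pi;r^\star)-J(\hat\pi;r^\star)\le\omega_{\ell,k}(\gamma)+12H^2C\,(\xi/\gamma^2)^{1/k}.$$

### 4.3 Discussion of the Concentrability Coefficients

The modulus is also necessary. We say that an instance *forces error $\epsilon$* if $|\mathcal G|=2$ and there are two deterministic Markov targets with the following property. For every algorithm, some $r^\star\in\mathcal G$ and one of the targets give error at least $\epsilon$ with probability at least $1/4$. Coverage claims refer to both targets.

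**Theorem 2.** Suppose that $0<\Delta<\omega_{\ell,k}(\gamma)-\gamma$, that $0<q\le1/(2H)$, and that
$$N\big(\gamma+(Hq)^k\big)\le1/4.$$
Then an instance with deterministic transitions and $|\mathcal A|\le H+1$ forces error $\Delta/4$. If $\ell=1$, it has $C_1\le q^{-2}$. If $\ell=2$, it has $C_j\le q^{-2j}$ for every $j$.

Together, the two theorems give our main result.

**Theorem 3 (Characterization).** Let $(\mathcal F_H)$ be any sequence of reward families.

1. It is learnable under $C_1$ if and only if it is local.
2. For each fixed $j\ge2$, it is learnable under $C_j$ if and only if it is sparse.

Whenever the sequence is learnable, FREEHAND learns it, with no dependence on $|\mathcal S|$ or $|\mathcal A|$.

In particular, $C_2$ and $C_{100}$ make the same families learnable. Theorem 1 also shows that part 1 is unchanged if we require competition with history-dependent targets. For those targets, sparsity is equivalent to learnability under $C_j$ for *some* fixed $j$.

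**Remark 1 (No bonus).** If $\mathcal F_H$ is convex and closed under $r\mapsto1-r$, Theorems 2 and 3 hold with $g=0$ throughout. This covers the $[0,1]$-valued members of any linear space containing the constants.

**Remark 2 (Numerical outcomes).** Suppose that each sample is instead a trajectory $\tau\sim\mu$ with a $\mathrm{Bernoulli}(r^\star(\tau))$ label. Fix $c=0$ in all definitions, use the Bernoulli likelihood, and drop $\mathbb E_\mu r$ from the algorithm. Theorems 1–3 and the lower bounds of Theorem 4 then hold with the same proofs.

## 5 Rewards Learnable with Per-Step Coverage

### 5.1 Minimax Rates

Failure of exact locality can be witnessed by four words.

**Definition 4 (Interaction range).** A *defect of span $k\ge2$* consists of $f\in\mathcal F-\mathcal F$, nonempty prefixes $u,u'$, a middle word $m$ of length $k-2$, and nonempty suffixes $v,v'$, such that
$$f(umv')=f(u'mv)=f(u'mv')=c,\qquad\Delta:=|f(umv)-c|>0.$$
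All four words have length $H$. We call $\Delta$ the *size* of the defect. The *range* of $\mathcal F$ is the largest span of a defect, or $1$ if there is none.

**Theorem 4.** Suppose that $\mathcal F$ has a defect of span $k$ and size $\Delta$.

1. For all $C\ge2$ and $N\ge1$, a two-action instance with $C_1\le C$ forces error
$$\frac{\Delta}{16}\min\Big\{1,\frac Ck N^{-1/k}\Big\}.$$
2. If $k\ge3$, $C\ge56$ and $N\le(C/56)^{(k-2)/2}$, a two-action instance with $C_1\le C$ forces error $\Delta/8$.

Conversely, suppose that $\mathcal F$ has range $k$, and that distinct values of each $f\in\mathcal F-\mathcal F$ differ by at least $\gamma_0$. With probability at least $1-\delta$, FREEHAND has error at most
$$14H^2C_1(\pi)\,(2\xi/\gamma_0^2)^{1/k}$$
against every Markov target $\pi$.

Thus every finite family on a finite alphabet with range $k\ge2$ has minimax error $\Theta_{\mathcal F}(\min\{1,CN^{-1/k}\})$. Part 2 shows that one interaction between distant steps already requires exponentially many samples at constant coverage.

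### 5.2 Aggregates of Step Rewards

Let $\sigma_H:[0,1]^H\to[0,1]$ be continuous. On the open cube, assume it is twice continuously differentiable with positive first partial derivatives. For $|\mathcal Z|\ge3$, consider the aggregation model of Ren and Xie (2026):
$$\mathcal F_H=\big\{z\mapsto\sigma_H(\lambda_1(z_1),\dots,\lambda_H(z_H)):\ \lambda_h:\mathcal Z\to[0,1]\big\}.$$
A *$k$-window sum* is a sum of functions that each depend on at most $k$ consecutive coordinates.

**Theorem 5.** Suppose that $(\mathcal F_H)$ is learnable from preferences under $C_1$, even just on instances with $g=0$. Then there is a constant $k$ such that, for every $H$,
$$\sigma_H=A_H\qquad\text{or}\qquad\sigma_H=\beta_H^{-1}\log A_H,$$
where $A_H$ is a $k$-window sum and $\beta_H\ne0$. Conversely, every such sequence with $|\beta_H|=O(\log H)$ is learnable under $C_1$.

With numerical outcomes, the necessary condition is that $\Psi_H\circ\sigma_H$ be a $k$-window sum on the open cube for some strictly increasing $\Psi_H$. It is sufficient if $\Psi_H$ and its inverse have Lipschitz constants polynomial in $H$.

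So averages and soft minima of step rewards are learnable from preferences under per-step coverage, whereas products are not.

**Corollary 1.** Let $\sigma_H(x)=\prod_h e^{(x_h-1)/H}$. This sequence is learnable from numerical outcomes under $C_1$. With preferences, if $3\mid H$ and $N\le2^{H/3}$, an instance with $g=0$ and $C_1\le224$ forces error $1/6400$.

Rewards here lie in $[1/e,1]$, so the separation does not come from saturation of the link. Its cause is the unknown offset.

## 6 Rewards Learnable with Two-Time Coverage

Coverage of pairs of steps handles interactions at any distance. A function has *degree $d$* if it is a sum of functions that each depend on at most $d$ letters, not necessarily consecutive.

**Theorem 6.** The following families of $[0,1]$-valued rewards are sparse when $d$ is fixed and $B\ge1$ is polynomial in $H$.

1. **Low-degree interactions.** For rewards of degree $d$,
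$$\omega_{2,2d+1}(\gamma)\le(2H+1)^d\gamma.$$
2. **Attention-weighted averages.** For $r(z)=\sum_hw_h(z_h)\lambda_h(z_h)/\sum_hw_h(z_h)$, with $w_h\in[1,B]$ and $\lambda_h\in[0,1]$,
$$\omega_{2,5}(\gamma)\le B^2(2H+1)^2\gamma.$$
3. **Reversible linear recurrences.** Let $r(z)=\alpha^\top M_H(z_H)\cdots M_1(z_1)\beta$, with invertible $d\times d$ matrices, $\|\alpha\|\le B$ and $\|\beta\|\le1$. Suppose that all products over consecutive steps, and their inverses, have norm at most $B$. Then for every $\theta\in(0,1]$,
$$\omega_{2,4d+1}(\gamma)\le3B^2H\theta+B^3(3B^3/\theta)^{2d}\gamma.$$

None of these families is local in general:

- The degree-two reward $\mathbf 1\{z_1=z_H=1\}$ and the zero reward form a defect of span $H$.
- The attention rewards $z_H/(H+z_1)$ and $z_H/H$ on binary letters also form a defect of span $H$.
- The product in Corollary 1 is a recurrence with $d=1$.

We can now classify finite-state rewards. Let $\mathbb M$ be a finite monoid, such as the transition monoid of an automaton, and let $\varphi:\mathbb M\to[0,1]$. After merging equivalent elements, we may assume that any $y\ne y'$ satisfy $\varphi(pyp')\ne\varphi(py'p')$ for some $p,p'$. For $|\mathcal Z|\ge2$, let
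$$\mathcal F_H=\big\{z\mapsto\varphi(\lambda_1(z_1)\cdots\lambda_H(z_H)):\ \lambda_h:\mathcal Z\to\mathbb M\big\}.$$
When $\mathbb M$ is a group, call $\varphi$ *cancellative* if $\varphi(y_1y_0^{-1}y_2)-\varphi(y_0)$ is determined by the pair $\big(\varphi(y_1)-\varphi(y_0),\ \varphi(y_2)-\varphi(y_0)\big)$.

**Corollary 2.** The sample complexity is given by the following table. Entries $2^{\Omega(H)}$ hold at constant error with polynomially bounded coverage.

| Structure | Example | Under $C_1$ | Under $C_j$, fixed $j\ge2$ |
|---|---|---|---|
| Group, cancellative | a count is even | polynomial | polynomial |
| Group, not cancellative | a count is divisible by 3 | $2^{\Omega(H)}$ | polynomial |
| Not a group | all steps succeed | $2^{\Omega(H)}$ | $2^{\Omega(H)}$ |

## 7 Trajectory-Based Comparison with Mixed Data

Now let $\mu=\sum_{i=1}^Kp_i\mu_i$, where each $\mu_i$ is generated by a Markov policy. The component that produced a trajectory need not be recorded.

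**Theorem 7.** Let $R=|\Gamma_{\ell,k}|$. With probability at least $1-\delta$, for every history-dependent target $\pi$ and every $\gamma>0$, FREEHAND has error at most
$$\omega_{\ell,k}(\gamma)+\frac4\gamma\sqrt{KR^{K+1}C_{kK}(\pi)\,\xi}.$$
For additive rewards we may take $\ell=k=1$, with $R\le2H$ and $\omega_{1,1}(\gamma)\le2H\gamma$. Hence, for fixed $K$, the sample complexity is polynomial in $H$ and $C_K$.

Conversely, for $2\le K\le H$, an additive instance with $g=0$ and $C_{K-1}\le K$ forces error $1/(4K)$ for every $N$.

The hard instance of Zhan et al. (2023, Theorem 2) therefore fails at the level of pairs of steps. For additive rewards and a mixture of two policies, two-time coverage is enough.

## 8 Conclusions

We characterized the trajectory rewards that can be learned offline when only a fixed number of time steps is jointly covered. There are three regimes: local families, sparse families that are not local, and families for which no fixed number of steps suffices. The results are statistical and worst-case over environments. We do not address computation, and we have not optimized the powers of $H$.

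## A Proof of Lemma 1

Write $E=\{|f-c|>\gamma\}$ and $\eta=\mu(E)$. Since $C_1(\pi)<\infty$, every trajectory possible under $\pi$ is possible under $\mu$.

**Step 1: A random scheme.** Draw $\tau\sim\pi$. For each $i<t$, independently draw steps $i+1,\dots,t$ of a $\mu$-trajectory, conditioned to agree with $\tau$ at the state $s_{i+1}$ (if $i>0$) and at the state $s_{t+1}$ (if $t<H$). The emitted letters form a scheme whose spine is the word of $\tau$. Each route $\rho$ gives a trajectory $\tau^\rho$.

By Definition 3,
$$|f(\tau)-c|>\omega_{\ell,k}(\gamma)\quad\Longrightarrow\quad\tau^\rho\in E\text{ for some }\rho\in\Gamma_{\ell,k}.$$

**Step 2: The law of a route.** Let $Y_\rho$ list the state-action pair at each spine step of $\rho$, and the first state of each detour that does not start at step 1. By the Markov property, under $\mu$ and given $Y_\rho$, the detour segments are independent and have exactly the conditional laws used in Step 1. Therefore $\tau^\rho$ has density
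$$W_\rho=\mathbb P_\pi(Y_\rho)/\mu(Y_\rho)$$
with respect to $\mu$. Moreover, $Y_\rho$ takes the same value on $\tau$ and $\tau^\rho$.

Suppose that $W_\rho\le\Lambda$ for all $\rho\in\Gamma_{\ell,k}$, except on an event of $\pi$-probability at most $p$. Then the probability $P$ in the lemma satisfies
$$P\le p+\sum_{\rho\in\Gamma_{\ell,k}}\mathbb E_\mu\big[W_\rho\mathbf 1\{W_\rho\le\Lambda\}\mathbf 1_E\big]\le p+|\Gamma_{\ell,k}|\Lambda\eta.\tag{1}$$

**Step 3: Bounding the densities.** Let $w(\cdot)$ denote the ratio of marginal probabilities under $\pi$ and $\mu$. Fix $\theta\in(0,1]$.

*Case 1: $\ell=1$.* A route $[i,i]$ has $W_\rho\le C$. For $[i,t]$ with $i<t$, the transition probabilities cancel, and
$$W_\rho\le w(s_{i+1},a_{i+1})\prod_{h=i+2}^tX_h.$$
Here $X_h=\pi(a_h|s_h)/\pi_b(a_h|s_h)$ for Markov $\pi$, and $X_h=1/\pi_b(a_h|s_h)$ otherwise.

In both cases $\mathbb E_\pi X_h\le C_1\mathbb E_\mu X_h\le C$. So all $X_h\le C/\theta$, except with probability $H\theta$. Since $|\Gamma_{1,k}|\le2H^2$, (1) gives
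$$P\le H\theta+2H^2C^k\theta^{1-k}\eta.$$
Take $\theta=C\eta^{1/k}$.

*Case 2: $\ell=2$ and $\pi$ is Markov.* The entries $y_1,\dots,y_n$ of $Y_\rho$, with $n\le k$, form a Markov chain under both laws. Hence
$$W_\rho=w(y_1)\prod_{i=2}^n\frac{w(y_{i-1},y_i)}{w(y_{i-1})}.$$

Any marginal ratio satisfies $\mathbb P_\pi(w<\theta)\le\theta$. Except with probability $2H\theta$, all $w(s_h)$ and $w(s_h,a_h)$ are therefore at least $\theta$, and $W_\rho\le C^k\theta^{1-k}$.

Each successive piece has at most $H+1$ choices, so $|\Gamma_{2,k}|\le(H+1)^k$. Taking $\theta=(H+1)C\eta^{1/k}$ in (1) gives
$$P\le(2H+1)(H+1)C\eta^{1/k}.$$

In both cases, the lemma is trivial if the chosen $\theta$ exceeds 1. If $\eta=0$, let $\theta\downarrow0$.

*Case 3: $\ell=2$ and $\pi$ is arbitrary.* The variable $Y_\rho$ is a function of at most $k$ state-action pairs, so $W_\rho\le C_k$. Thus
$$P\le\min\{1,(H+1)^kC\eta\}\le(H+1)C\eta^{1/k}.\qquad\blacksquare$$

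## B Proof of Theorem 1

**Step 1: MLE guarantee.** Let $P_r$ be the conditional law of the label under $r$, and let
$$D_r=\mathbb E\Big[1-\sum_o\sqrt{P_r(o)P_{r^\star}(o)}\Big].$$
Independence gives
$$\mathbb Ee^{L(r)-L(r^\star)}\le1,\qquad\mathbb Ee^{(L(r)-L(r^\star))/2}\le e^{-ND_r}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$, every $r\in\mathcal G$ satisfies
$$L(r)-L(r^\star)\le\zeta,\qquad\tfrac12\big(L(r)-L(r^\star)\big)+ND_r\le\zeta.$$
Consequently $r^\star\in\mathcal R$, and $D_r\le3\zeta/(2N)$ for all $r\in\mathcal R$.

Put $f=r^\star-r$. The conditional total variation distance between the labels is at least $|f(\tau^1)-f(\tau^0)|/\kappa$, and its expected square is at most $2D_r$. Therefore
$$\operatorname{Var}_\mu(f)\le\xi\qquad\text{for all }r\in\mathcal R.\tag{2}$$
With numerical outcomes, the same argument gives $\mathbb E_\mu f^2\le\xi$.

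**Step 2: Pessimism.** Let $V(\pi;r)=J(\pi;r)-\mathbb E_\mu r$. Then
$$V(\hat\pi;r^\star)\ge\min_{r\in\mathcal R}V(\hat\pi;r)\ge\min_{r\in\mathcal R}V(\pi;r).$$
It follows that
$$J(\pi;r^\star)-J(\hat\pi;r^\star)\le\max_{f\in r^\star-\mathcal R}\big(\mathbb E_\pi f-\mathbb E_\mu f\big).\tag{3}$$
Take $c=\mathbb E_\mu f$. Then $|f-c|\le2$, and (2) gives $\mu(|f-c|>\gamma)\le\xi/\gamma^2$. Lemma 1 completes the proof. $\blacksquare$

## C Proofs of Theorems 2 and 3

### C.1 A Two-Point Lemma

For $r,r'\in\mathcal F$, write $f=r-r'$ and $\bar r=(r+r')/2$.

**Lemma 2.** Suppose that deterministic Markov policies $\pi_1,\pi_2$ both maximize $J(\cdot;\bar r)$ over all policies, and that $|\mathbb E_{\pi_1}f-\mathbb E_{\pi_2}f|\ge\Delta$. If $\mu(|f-c|>\gamma)\le\eta$ and $N(\gamma+\eta)\le1/4$, then the instance with $\mathcal G=\{r,r'\}$ forces error $\Delta/4$.

*Proof.* Order the policies so that $\mathbb E_{\pi_1}f-\mathbb E_{\pi_2}f\ge\Delta$. Every policy $\pi$ satisfies
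$$[J(\pi_1;r)-J(\pi;r)]+[J(\pi_2;r')-J(\pi;r')]\ge\Delta/2.$$
The laws of one sample under $r$ and $r'$ are within $2\gamma+2\eta$ in total variation. The laws of the output are therefore within $1/2$.

Let $A$ be the event that the first bracket is at least $\Delta/4$ for $\pi=\hat\pi$. On $A^c$, the second bracket is at least $\Delta/4$. Finally, $\mathbb P_r(A)+\mathbb P_{r'}(A^c)\ge1/2$. $\blacksquare$

**The standard bonus.** In the constructions below, $\pi_1$ and $\pi_2$ differ only in their action at one initial state. Each emits a fixed word from each initial state. Let $y_1,y_2$ be their words from the state where they differ.

Give the action of $\pi_1$ at that state the bonus $\bar r(y_2)-\bar r(y_1)$. Give $-1$ to every action that neither policy prescribes, and $0$ to the remaining actions. Since $\bar r\in[0,1]$, deviating never pays, so both policies maximize $J(\cdot;\bar r)$.

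We use state-dependent action sets. They can be padded with duplicate actions that the behavior policy never takes.

### C.2 Proof of Theorem 2

Choose $f=r-r'$, $c$ and a scheme such that $|f-c|\le\gamma$ on $\Gamma_{\ell,k}$ and $|f(x)-c|>\Delta+\gamma$.

Create nodes $n_0,\dots,n_H$, where $n_0$ is initial and $n_H$ ends the episode. A spine action leads from $n_{h-1}$ to $n_h$ and emits $x_h$. For each $i<t$, a private path leads from $n_i$ to $n_t$ and emits $b_{i,t}$. If $\ell=1$, keep only the detours with $i=0$ or $t=H$.

At each node, the behavior policy gives probability $q$ to every option other than the detour to $n_H$. That detour receives the remaining probability, which is at least $1/2$.

A possible route outside $\Gamma_{\ell,k}$ has more than $k$ pieces. Its first $k$ choices all avoid the detour to $n_H$. Hence $\mu(|f-c|>\gamma)\le(Hq)^k$.

Let $\pi_1$ follow the spine, and let $\pi_2$ take the detour $b_{0,H}$. Their values of $f$ differ by more than $\Delta$. Every coefficient of $\pi_2$ is at most 2.

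A given spine step can be taken using at most one detour and one spine action, so $C_1(\pi_1)\le q^{-2}$. If $\ell=2$, any $j$ spine steps can be taken using at most $j$ detours and $j$ spine actions, so $C_j(\pi_1)\le q^{-2j}$. Apply Lemma 2 with the standard bonus.

For Remark 1, replace $r,r'$ by $(1+f)/2$ and $(1-f)/2$, which belong to $\mathcal F$. Their difference is still $f$ and their average is constant, so no bonus is needed. $\blacksquare$

### C.3 Proof of Theorem 3

Let $\ell=\min\{j,2\}$.

**Sufficiency.** Take $\delta=1/5$ and $\gamma=(\epsilon/2H)^\nu$ in Theorem 1. Since $C_\ell\le C_j$, the error is at most $\epsilon$ once
$$N\ge3\kappa^2\zeta\,(2H/\epsilon)^{2\nu}\,(24H^2C_j/\epsilon)^k.$$

**Necessity.** Put $X=H/\epsilon\ge4$ and $q=X^{-2}$. The instances of Theorem 2 have $C_j\le X^{4j}$, $|\mathcal A|\le H+1$ and $|\mathcal G|=2$. Learnability therefore provides an integer $b\ge1$, independent of $H$ and $\epsilon$, such that $N=\lceil X^b\rceil$ samples give error at most $\epsilon/16$ with probability $4/5$ on all of them.

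Set $k=b+2$ and $\gamma=X^{-k}$. Since $Hq\le1/X$,
$$N\big(\gamma+(Hq)^k\big)\le4X^{-2}\le1/4.$$
If $\omega_{\ell,k}(\gamma)>\epsilon$, Theorem 2 applies with $\Delta=\epsilon/2$ and forces error $\epsilon/8$. This is a contradiction. Hence $\omega_{\ell,k}((\epsilon/H)^k)\le\epsilon$. $\blacksquare$

## D Proof of Theorem 4

### D.1 Lower Bounds

Both constructions start in a *live* state with probability $p\le1/2$, and in a *decoy* state otherwise.

- At the live state, the action *go* begins the word with $u$. The action *leave* emits $umv'$ along a private path.
- At the decoy state, the action *join* begins the word with $u'$. The action *leave* emits $u'mv'$ along a private path. The behavior policy joins with probability $1/2$.

After *go* or *join*, the episode emits $m$ and then either $v$ or $v'$. Thus $f=c$ except on the word $umv$.

Both targets leave at the decoy state. At the live state, $\pi_1$ goes and obtains $umv$, while $\pi_2$ leaves. Their expectations of $f$ differ by $p\Delta$. With the standard bonus, Lemma 2 forces error $p\Delta/4$ whenever $N\mu(umv)\le1/4$.

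**Part 1.** Set
$$p=\min\Big\{\frac12,\frac{CN^{-1/k}}{4k}\Big\},\qquad q=\frac{4kp}{C}\le N^{-1/k}.$$
Place one track state at each step of $m$ and at the first step of the suffix. This gives $k-1$ track states.

At each track state, *stay* continues along the track and *exit* finishes the word with suffix $v'$. Staying at the last track state produces $v$. The action *go* enters at the first track state. The action *join* enters at a uniformly random track state, after emitting the preceding part of $m$.

The behavior policy goes with probability $1/C$ and stays with probability $q$. The targets always stay. Decoy episodes give every staying action $\mu$-probability at least $q/(4k)=p/C$. Hence both targets have $C_1\le C$. Moreover,
$$\mu(umv)=\frac pCq^{k-1}=\frac{q^k}{4k}\le\frac1{4N}.$$
The resulting error $p\Delta/4$ is at least the claimed bound.

**Part 2.** Let $n=k-2$, $p=1/2$ and $q=14/C$. The behavior policy goes with probability $1/2$.

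During $m$, the state is an integer counter capped at $n+1$. After *go*, its initial value is uniform on $\{1,\dots,\lceil n/2\rceil\}$. After *join*, its initial value is uniform on $\{-n+1,\dots,2n\}$ and is then capped.

At each middle step, *advance* adds one to the counter and *wait* leaves it unchanged. The behavior policy advances with probability $q$, and the targets always advance. The episode then enters a path emitting $v$ if the counter equals $n+1$, and a path emitting $v'$ otherwise.

After $t\le n$ middle steps, decoy episodes give $\mu$-probability at least $1/(12n)$ to each value in $\{-n+1+t,\dots,n\}$. They give probability at least $1/12$ to the value $n+1$ and to each suffix path.

Any policy that always advances visits only these counter values. It gives each value below $n+1$ probability at most $1/n+1/(6n)$. It therefore has $C_1\le14/q=C$, whatever its first actions are.

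A live episode needs at least $n/2$ advances to obtain $v$. Thus
$$\mu(umv)\le\tfrac14\,2^nq^{n/2}=\tfrac14(56/C)^{n/2},$$
which proves part 2.

**Removing the bonus.** Call a defect *balanced* if some word $y$ satisfies
$$f(y)=c,\qquad\bar r(y)=\bar r(umv)\ge\bar r(umv').$$
For a balanced defect, let the live *leave* action emit $y$. At the decoy state, let both targets join and always advance if $\bar r(u'mv)>\bar r(u'mv')$, and leave otherwise. Both targets then maximize $J(\cdot;\bar r)$ with $g=0$. The preceding estimates are unchanged, so part 2 holds without a bonus.

### D.2 Upper Bound

We first show that range at most $k$ implies $\omega_{1,k}(0)=0$. Suppose that $f=c$ on $\Gamma_{1,k}$ but $f(x)\ne c$. Choose a route $[i,t]$ with $f\ne c$ and $t-i$ minimal. Then $t-i>k$, and $f=c$ on $[i+1,t]$, $[i,t-1]$ and $[i+1,t-1]$. The words
$$u=b_{0,i}x_{i+1},\quad u'=b_{0,i+1},\quad m=x_{i+2}\cdots x_{t-1},\quad v=x_tb_{t,H},\quad v'=b_{t-1,H}\tag{4}$$
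form a defect of span $t-i$, a contradiction.

Now take $f\in r^\star-\mathcal R$. By (2), some value $c$ of $f$ lies within $\sqrt\xi$ of $\mathbb E_\mu f$. Hence $\mathbb E_\mu(f-c)^2\le2\xi$, and $\eta:=\mu(f\ne c)\le2\xi/\gamma_0^2$. Lemma 1 with $\gamma=0$ gives
$$\mathbb E_\pi f-\mathbb E_\mu f\le2\mathbb P_\pi(f\ne c)+2\eta\le14H^2C_1\eta^{1/k}.$$
Conclude using (3). $\blacksquare$

## E Proofs of Theorem 5 and Corollary 1

**Step 1: Sufficiency.** Let $D$ be a $k$-window sum with $k\le H$, and write $D[i,t]$ for its value on a route. If $t-i>k$, no window meets both the prefix and the suffix in (4). Therefore
$$D[i,t]-D[i,t-1]=D[i+1,t]-D[i+1,t-1].$$
Iterating in $i$ and summing in $t$ gives
$$D(x)=D[0,k]+\sum_{t=k+1}^H\big(D[t-k,t]-D[t-k,t-1]\big).$$
So $|D(x)|\le2H\max_{\Gamma_{1,k}}|D|$. We apply this bound in three ways.

- For $\sigma_H=A_H$, take $D=f-c$. This gives $\omega_{1,k}(\gamma)\le2H\gamma$.
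- For $\sigma_H=\beta^{-1}\log A_H$, take $D=e^{\beta r}-e^{\beta(r'+c)}$. The mean value theorem on $[-1,2]$ gives $\omega_{1,k}(\gamma)\le2He^{3|\beta|}\gamma$.
- For numerical outcomes, take $D=\Psi(r)-\Psi(r')$. This gives $\omega_{1,k}(\gamma)\le2H\operatorname{Lip}(\Psi)\operatorname{Lip}(\Psi^{-1})\gamma$.

Each sequence is therefore local.

**Step 2: Long balanced defects are impossible.** Let $\nu$ be the exponent in Definition 2, and put $k=\lceil2\nu+2\rceil$. Fix $H$ and a balanced defect of span $k'>k$.

Learnability gives error $\Delta/16$ with $O(C^\nu)$ samples as $C\to\infty$. Appendix D.1 shows that more than $(C/56)^{(k'-2)/2}$ samples are needed, even with $g=0$. Hence no such defect exists.

**Step 3: A differential identity.** The theorem is trivial for $H\le k$, so assume $H>k$. Write $\sigma=\sigma_H$, and define
$$Q_{ij}=\frac{\partial_i\partial_j\sigma}{\partial_i\sigma\,\partial_j\sigma}.$$
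Fix $j-i\ge k$ and interior points $x,x'$ of the cube.

For small $t>0$, choose increments of coordinates $i$ and $j$ of $x$ that each, separately, increase $\sigma$ by exactly $t$. Applying both increments increases $\sigma$ by
$$2t+Q_{ij}(x)t^2+o(t^2).$$
Choose increments of coordinates $1$ and $H$ of $x'$ in the same way.

Define $r$ by letting letter 0 give the coordinates of $x$, and letter 1 give the coordinates after both increments. Define $r'$ from $x'$ in the same way. Take
$$u=1^i,\quad u'=0^i,\quad m=0^{j-i-1},\quad v=1^{H-j+1},\quad v'=0^{H-j+1}.$$
Three of the four words have $f=c:=\sigma(x)-\sigma(x')$, while
$$f(umv)-c=\big(Q_{ij}(x)-Q_{1H}(x')\big)t^2+o(t^2).$$
If the coefficient of $t^2$ is nonzero, this is a defect of span $j-i+1>k$.

This defect can be made balanced. As $t\to0$, the numbers $\bar r(umv)\pm c/2$ tend to $\sigma(x)$ and $\sigma(x')$, which are interior points of the range of $\sigma$. We can therefore define the step rewards of letter 2 so that $r$ and $r'$ take these two values on the word $y=22\cdots2$. Monotonicity gives $\bar r(umv)\ge\bar r(umv')$.

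Step 2 now implies
$$Q_{ij}(x)=Q_{1H}(x')\qquad\text{whenever }j-i\ge k.\tag{5}$$

**Step 4: Integration.** With preferences, (5) holds for all $x,x'$. All these functions $Q_{ij}$ therefore equal one constant, which we call $-\beta$. Put $A=e^{\beta\sigma}$, or $A=\sigma$ if $\beta=0$. Then $\partial_i\partial_jA=0$ whenever $j-i\ge k$.

With numerical outcomes we need $c=0$, so (5) holds whenever $\sigma(x)=\sigma(x')$. Taking $x'$ on the diagonal shows that $Q_{ij}=Q\circ\sigma$ for one continuous function $Q$. Solve $\Psi''=-Q\Psi'$ with $\Psi'>0$, and put $A=\Psi\circ\sigma$. Again $\partial_i\partial_jA=0$ whenever $j-i\ge k$.

Let $e$ be the center of the cube. Then
$$A(x)=A(e)+\sum_j\big[A(x_{\le j},e_{>j})-A(x_{<j},e_{\ge j})\big].$$
The $j$th bracket does not depend on $x_i$ for $i\le j-k$. Hence $A$ is a $k$-window sum. In the preference case, the identity extends to the closed cube by continuity. $\blacksquare$

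**Proof of Corollary 1.** For numerical outcomes, take $\Psi=\log$.

For preferences, let $u,m,v$ each have length $H/3$. Choose constant baseline step rewards such that $r(u'mv')=0.5$ and $r'(u'mv')=0.4$. On $u$ and $v$, raise the step rewards by $3\log(11/10)$ for $r$ and by $3\log(9/8)$ for $r'$. All step rewards remain in $[0,1]$.

Either change alone adds $0.05$ to both rewards. Both changes together give $0.605$ and $0.50625$. This is a defect with $c=0.1$, size $1/800$ and span $H/3+2$. It can be balanced as in Step 3, since $\bar r(umv)\pm0.05\in[1/e,1]$. Apply Theorem 4(2) with $C=224$. $\blacksquare$

## F Proofs of Theorem 6 and Corollary 2

### F.1 Low Degree and Attention

Fix a scheme. We prove the following claim by induction on $d$. If $D$ has degree $d$ on $\mathcal Z^n$, with $n\le H$, and $|D|\le\gamma$ on all routes through $[n]$ with at most $2d+1$ pieces, then
$$|D(x_1\cdots x_n)|\le(2H+1)^d\gamma.$$

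The cases $d=0$ and $n=0$ are immediate. Otherwise, for $u\in\mathcal Z^{h-1}$, define
$$E_h(u)=D(u\,x_h\,b_{h,n})-D(u\,b_{h-1,n}).$$
Terms supported inside $u$ cancel, so $E_h$ has degree $d-1$. Also, $|E_h|\le2\gamma$ on routes with at most $2d-1$ pieces. The identity
$$D(x_1\cdots x_n)=D(b_{0,n})+\sum_{h=1}^nE_h(x_1\cdots x_{h-1})$$
gives the bound $\gamma+2H(2H+1)^{d-1}\gamma\le(2H+1)^d\gamma$. Taking $D=f-c$ proves part 1.

For part 2, let $S,S'\in[H,BH]$ be the denominators of the two rewards. The function $SS'(f-c)$ has degree two, and the claim applies to it.

### F.2 Reversible Recurrences

Using block-diagonal matrices, write $f-c$ as a recurrence of dimension $2d+1$, with $\|\beta\|=1$, $\|\alpha\|\le3B$ and the same bound on products.

Let $M(y)$ be the matrix product along a word $y$, and let $P_t=M(x_1\cdots x_t)$. To a route through $[t]$ that spells $y$, assign the vector $P_t^{-1}M(y)\beta$. A spine step leaves this vector unchanged. A detour multiplies it by
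$$T_{i,t}=P_t^{-1}M(b_{i,t})P_i,\qquad\|T_{i,t}^{\pm1}\|\le B^3,$$
where $T_{i,i}=I$. At time $H$, the value of $f-c$ is the inner product of the route vector with $P_H^\top\alpha$. The vector of the spine is $\beta$.

Call a subspace *$(j,\Lambda)$-generated at time $t$* if each of its unit vectors is a linear combination of vectors of routes through $[t]$ with at most $j$ pieces, with coefficients of $\ell_1$ norm at most $\Lambda$. Put $\Lambda_n=(3B^3/\theta)^{n-1}$.

For each $t$, we construct a time $i\le t$ and a subspace $U$ of some dimension $n$ such that:

- $U$ is $(2n-2,\Lambda_n)$-generated at time $i$;
- $V=T_{i,t}U$ satisfies $\operatorname{dist}(\beta,V)\le t\theta$.

At $t=0$, take $i=0$ and $U=\operatorname{span}(\beta)$.

To pass to $t+1$, put $V'=T_{i,t+1}U$. Both $V$ and $V'$ are $(2n,B^3\Lambda_n)$-generated at time $t+1$. For $V$, append a detour and a spine step. For $V'$, append one detour.

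*Case 1: every unit vector of $V$ is within $\theta$ of $V'$.* Keep $i$ and $U$. The distance from $\beta$ increases by at most $\theta$.

*Case 2: otherwise.* The two subspaces have equal dimension, so by symmetry of the largest principal angle, some unit vector $e\in V'$ has distance more than $\theta$ from $V$. Reset $i=t+1$ and $U=V+\operatorname{span}(e)$.

A unit vector in the new $U$ has the form $y+\lambda e$, with $y\in V$, $|\lambda|\le1/\theta$ and $\|y\|\le1+1/\theta$. So $U$ has dimension $n+1$ and is $(2n,\Lambda_{n+1})$-generated. It contains $V$, so the distance from $\beta$ does not increase.

Since $n\le2d+1$, the final $V$ is $(4d+1,B^3\Lambda_{2d+1})$-generated at time $H$. Split $\beta$ into its projection on $V$ and a remainder of norm at most $H\theta$. Using $\|P_H^\top\alpha\|\le3B^2$, we obtain
$$|f(x)-c|\le B^3\Lambda_{2d+1}\gamma+3B^2H\theta.$$
Choosing $\theta=\epsilon/(6B^2H)$ proves sparsity. $\blacksquare$

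### F.3 Proof of Corollary 2

**Case 1: $\mathbb M$ is a group.** Its regular representation uses permutation matrices, so Theorem 6(3) gives sparsity.

If $u'mv'$, $umv'$ and $u'mv$ have products $y_0,y_1,y_2$, then $umv$ has product $y_1y_0^{-1}y_2$. A cancellative $\varphi$ therefore has no defect, and Appendix D.2 gives $\omega_{1,1}(0)=0$.

The values of $f$ lie in a finite set independent of $H$. For $\gamma$ below a fixed constant, the condition $|f-c|\le\gamma$ on $\Gamma_{1,1}$ thus makes $f$ constant there. Hence $\omega_{1,1}(\gamma)\le\gamma$, and the sequence is local.

Every triple $(y_0,y_1,y_2)$ can be realized using first factors $y_1,y_0$, identity factors in the middle, and last factors $y_0^{-1}y_2,1$. If $\varphi$ is not cancellative, two such triples give a defect of span $H$ and constant size. Theorem 4(2) gives the exponential lower bound.

**Case 2: $\mathbb M$ is not a group.** A finite monoid that is not a group has an idempotent $e\ne1$. Choose $p,p'$ with $\varphi(pp')\ne\varphi(pep')$.

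Let both rewards have first factor $p$ and last factor $p'$. At the middle steps, let $r$ map letters $0,1$ to $1,e$, and let $r'$ map both to $e$. Take the all-zero spine and all-one detours.

Every route with at most $H-3$ pieces uses a detour at a middle step, so $f=0$ on it. However, $f(x)$ is a nonzero constant. Theorem 2 with $\ell=2$, $\gamma=0$ and $q=1/(2H)$ forces constant error for $N\le2^{H-5}$, with $C_j\le(2H)^{2j}$. $\blacksquare$

## G Proof of Theorem 7

**Upper bound.** Equations (2) and (3) do not use the Markov property. Keep the notation $E$, $\eta$ and $Y_\rho$ of Appendix A. For $\theta>0$, define
$$A_{i,\rho}=\{p_i\mu_i(Y_\rho)<\theta\,\mathbb P_\pi(Y_\rho)\}.$$
Then $p_i\mu_i(A_{i,\rho})\le\theta$.

On trajectories consistent with the dynamics, this event depends on at most $k$ state-action pairs. For $\ell=1$, this holds because the transition out of the last spine step contributes the same factor to both sides.

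For any routes $\rho_1,\dots,\rho_K\in\Gamma_{\ell,k}$, it follows that
$$\mathbb P_\pi\Big(\bigcap_iA_{i,\rho_i}\Big)\le C_{kK}\,\mu\Big(\bigcap_iA_{i,\rho_i}\Big)\le KC_{kK}\theta.$$
Take a union bound over the $R^K$ choices. Except with probability $R^KKC_{kK}\theta$, there is a component $i$ for which no event $A_{i,\rho}$ occurs.

For each component, construct the random scheme of Appendix A using $\mu_i$. Define a detour arbitrarily if its conditioning event is null. On $A_{i,\rho}^c$, the density of the route with respect to $\mu_i$ is at most $p_i/\theta$. Therefore
$$\mathbb P_\pi\big(|f-c|>\omega_{\ell,k}(\gamma)\big)\le R^KKC_{kK}\theta+\sum_{i,\rho}\frac{p_i\mu_i(E)}\theta=R^KKC_{kK}\theta+\frac{R\eta}\theta.$$
Optimize over $\theta$, and use $\eta\le\xi/\gamma^2$ and $|f-c|\le2$ in (3). The bound on $\omega_{1,1}$ for additive rewards was proved in Appendix E.

**Lower bound.** Use one state and actions $\{0,1\}$. Component $i\in[K]$ has weight $1/K$ and plays 1 at every step except step $i$. Let
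$$f=\frac1K\Big(\sum_{h=1}^Ka_h-K+1\Big),\qquad r=\frac{1+f}2,\qquad r'=\frac{1-f}2.$$
Then $f=0$ on all data, and $\bar r$ is constant.

Let $\pi_1$ always play 1, and let $\pi_2$ be the first component. Any $K-1$ steps omit some $i\in[K]$, so both targets have $C_{K-1}\le K$. Their values of $f$ differ by $1/K$. Lemma 2 applies with $g=0$ and $\gamma=\eta=0$. $\blacksquare$
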